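# A SHORT PROOF OF THE RISK BOUND FOR LOW-RANK TENSOR HUBER REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei, Luo and Chen stated a risk bound for nuclear norm regularized tensor Huber regression, and argued for it through a bias estimate, a cone condition, restricted strong convexity and a gradient estimate. We give a short proof that uses none of these as an input. One scalar inequality shows that the excess Huber risk is bounded below, everywhere, by a Huber function of the error minus a constant. This controls bias and curvature at once, and the contraction principle completes the argument. The result has explicit constants and covers every sample size and every robustification parameter. Read literally, the printed statement is false in three respects. We make the corresponding corrections and show by examples that none can be omitted.

**Key words:** *tensor Huber regression, low-rank, risk bound, convex duality, contraction principle*

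**Mathematics Subject Classification:** *15A69, 62F35, 62J07*

## 1 Introduction

The Huber loss protects a regression estimator against heavy-tailed errors, and a nuclear norm penalty lets it exploit low rank. Wei, Luo and Chen [17] combined the two in the nuclear norm regularized tensor Huber (NNTH) estimator $\hat{\mathcal B}$. In the notation of Table 1 and Conditions 3.1–3.3, their main result [17, Theorem 3.9] says that for $\lambda=C'\alpha\kappa_0\sqrt{D/N}$, with high probability,

$$
\|\hat{\mathcal B}-\mathcal B^*\|_F\le C_1\frac{\sqrt{\kappa_u}}{\kappa_l}\big(\kappa_0^k+\sqrt{M_k}\big)\alpha^{1-k}
+\Big(C_2\kappa_2R_1\frac{\log(\sum_d I_d)}{N}+C_3\lambda\Big)\frac{s}{\kappa_1}. \tag{1.1}
$$

Here $s=M^{-1}\sum_d\sqrt{r_d}$, and the population Huber minimizer $\mathcal B_\alpha^*$ has Tucker rank $(r_1,\dots,r_M)$ and nuclear norm at most $R_1$.

The argument in [17] follows Negahban et al. [10]. It places the error in a cone, bounds the gradient of the loss, and appeals to Fan, Li and Wang [6] for both the bias and restricted strong convexity (RSC). Local forms of RSC also underlie [14] and the recent tensor analysis [13]. The shortest alternative we know treats the Huber loss as a Lipschitz convex loss, so that only one empirical process is needed; see Bühlmann and van de Geer [1, Chapter 6], Elsener and van de Geer [4], and Chinot, Lecué and Lerasle [2, 3]. To reach (1.1) that way, one must still verify a margin or local Bernstein condition at $\mathcal B_\alpha^*$, keep the estimator in the region where that condition holds, and bound $\mathcal B_\alpha^*-\mathcal B^*$ separately.

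We borrow the single empirical process and the convex interpolation step from that line of work, and replace the three remaining tasks by one global inequality, Lemma 3.4. Its closest predecessor is due to Fan, Gu and Zhou [5, Proposition 3.1]. They bound the excess risk from below around the conditional mean, assuming bounded predictors, uniformly bounded conditional moments and large $\alpha$. Feng and Wu [7] have a related comparison for bounded predictors, and lower bounds with a quadratic and a linear phase appear in Shen et al. [12]. The use of a singular value inequality in place of decomposability comes from Oymak et al. [11].

Our contributions are as follows. (1) We prove the risk bound from three short lemmas and textbook inequalities, with probability at least $1-e^{-2D}$. (2) We allow the rank of $\mathcal B^*$ to replace that of $\mathcal B^*_\alpha$. (3) We show that (1.1) cannot hold in general with absolute constants, and we correct it in three places.

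- Once $N\gtrsim s^2D$, the $R_1$ term can be deleted. For smaller $N$, its logarithm has to be replaced by $D$.
- The constant $C_1$ is absolute once $\alpha$ exceeds an explicit multiple of the noise level. For smaller $\alpha$, it has to depend on $\kappa_0^2/\kappa_l$.
- The constant $C'$ has to be proportional to the order $M$ of the tensor.

Section 2 describes the model and proves the scalar inequality. Section 3 proves the risk bound. Section 4 justifies the corrections and plays no part in the proof. Section 5 concludes.

Table 1: A list of notation.

| Symbol | Meaning |
|---|---|
| $B_{(d)}$ | The mode-$d$ unfolding of $\mathcal B\in\mathbb R^{I_1\times\cdots\times I_M}$ |
| $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$, $\lVert\cdot\rVert$ | The Frobenius, nuclear and spectral norms |
| $\sigma_i(\cdot)$ | The $i$th largest singular value |
| $D$ | $I_j+\prod_{j'\ne j}I_{j'}$, for an arbitrary fixed mode $j$ |
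| $z_+$ | $\max\{z,0\}$ |

## 2 Methodology

### 2.1 Tensor Basics

The Tucker rank $(r_1,\dots,r_M)$ of a tensor $\mathcal A$ lists the ranks of its unfoldings, and its nuclear norm is $\|\mathcal A\|_*=M^{-1}\sum_d\|A_{(d)}\|_*$.

Mirsky's inequality [8, Theorem 7.4.9.1] states that $\|P+Q\|_*\ge\sum_i|\sigma_i(P)-\sigma_i(Q)|$ for matrices of equal size. Hence

$$
\|P\|_*+\|Q\|_*-\|P+Q\|_*\le2\sum_i\min\{\sigma_i(P),\sigma_i(Q)\}.
$$

The last sum is at most $\|P\|_*$. By the Cauchy–Schwarz inequality it is also at most $\sqrt{\operatorname{rank}P}\,\|Q\|_F$. Averaging over the unfoldings gives, for every tensor $\Delta$,

$$
\|\mathcal A\|_*+\|\Delta\|_*-\|\mathcal A+\Delta\|_*\le2\min\{s\|\Delta\|_F,\ \|\mathcal A\|_*\},\qquad s=\frac1M\sum_{d=1}^M\sqrt{r_d}. \tag{2.1}
$$

### 2.2 Low Rank Regularized Tensor Huber Regression

We observe $N$ independent copies $(\mathcal X_i,y_i)$ of $(\mathcal X,y)$, where $y=\langle\mathcal B^*,\mathcal X\rangle+\epsilon$ and $\mathbb E(\epsilon\mid\mathcal X)=0$. For $\alpha>0$, the Huber function is

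$$
h_\alpha(z)=\tfrac12z^2-\tfrac12(|z|-\alpha)_+^2=\max_{|v|\le\alpha}\big(vz-\tfrac12v^2\big). \tag{2.2}
$$

The empirical and population risks are

$$
H(\mathcal B)=\frac1N\sum_{i=1}^Nh_\alpha(y_i-\langle\mathcal B,\mathcal X_i\rangle),\qquad L(\mathcal B)=\mathbb EH(\mathcal B).
$$

The NNTH estimator $\hat{\mathcal B}$ is any minimizer of $H+\lambda\|\cdot\|_*$, and $\mathcal B_\alpha^*$ is any minimizer of $L$.

The function $h_\alpha$ is even, convex and $\alpha$-Lipschitz. It increases strictly on $[0,\infty)$, and $t\mapsto h_\alpha(\sqrt t)$ is concave. Convexity and $h_\alpha(0)=0$ give

$$
c\,h_\alpha(z)\le h_\alpha(cz),\qquad h_\alpha(z)+h_\alpha(z')\le h_\alpha(z+z')\qquad(c\ge1,\ z,z'\ge0). \tag{2.3}
$$

The following inequality is the key to the proof. The first term on its right side is linear in the noise variable $\xi$, so it will vanish in expectation.

**Lemma 2.1.** *For $\xi,u\in\mathbb R$ and $\theta=\min\{1,|u|/(4\alpha)\}$,*

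$$
h_\alpha(\xi+u)-h_\alpha(\xi)\ge(1-\theta)u\xi+2\theta\alpha\Big(\frac{|u|}4-3(|\xi|-\alpha)_+\Big).
$$

*Proof.* By symmetry assume $u\ge0$. Write $\xi=p+q$, where $p$ is the point of $[-\alpha,\alpha]$ nearest to $\xi$. Then $|q|=(|\xi|-\alpha)_+$ and $h_\alpha(\xi)=p\xi-p^2/2$. Taking $v=p+\theta(\alpha-p)$ in (2.2) yields

$$
\begin{aligned}
h_\alpha(\xi+u)-h_\alpha(\xi)&\ge vu+(v-p)q-\tfrac12(v-p)^2\\
&=(1-\theta)u\xi+\theta\alpha u+\big[(v-p)-(1-\theta)u\big]q-\tfrac12(v-p)^2.
\end{aligned}
$$

We have $0\le v-p\le2\theta\alpha\le u/2$ and $0\le(1-\theta)u\le4\theta\alpha$. So the last two terms are at least $-6\theta\alpha|q|$ and $-\theta\alpha u/2$, respectively. ∎

## 3 Risk Bounds

We work under the three conditions of [17].

**Condition 3.1.** For some $k\ge2$, $\mathbb E\big[\{\mathbb E(|\epsilon|^k\mid\mathcal X)\}^2\big]\le M_k<\infty$.

**Condition 3.2.** The eigenvalues of $\mathbb E[\mathtt{vec}(\mathcal X)\mathtt{vec}(\mathcal X)^T]$ lie in $[\kappa_l,\kappa_u]\subset(0,\infty)$.

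**Condition 3.3.** For every tensor $\mathcal V$, $\mathbb E\exp\langle\mathcal X,\mathcal V\rangle\le\exp(\kappa_0^2\|\mathcal V\|_F^2/2)$.

Put $K=\kappa_0^2/\kappa_l$. Then $K\ge1$, since a variance is at most the sub-Gaussian parameter. Define

$$
a=\frac\alpha K,\qquad b_0=\sqrt{M_k}\,\alpha^{1-k},\qquad
\gamma=\begin{cases}1,&\text{if }\alpha^k\ge12K\sqrt{M_k},\\ K,&\text{otherwise,}\end{cases}\qquad b=12\gamma b_0,
$$

and measure the error by $\delta(\mathcal B)=\frac14\sqrt{\kappa_l}\,\|\mathcal B-\mathcal B^*\|_F$. Integrating Lemma 2.1 gives a lower bound for the risk on the whole space.

**Lemma 3.4.** *Under Conditions 3.1–3.3, every tensor $\mathcal B$ satisfies*

$$
2\{L(\mathcal B)-L(\mathcal B^*)\}\ge h_a(\delta(\mathcal B))-h_a(b).
$$

*Proof.* Assume $\mathcal B\ne\mathcal B^*$. Let $W=\frac14\langle\mathcal B^*-\mathcal B,\mathcal X\rangle$ and $m=\mathbb E\{(|\epsilon|-\alpha)_+\mid\mathcal X\}$. Apply Lemma 2.1 with $\xi=\epsilon$ and $u=4W$, so that $\theta\alpha=h_\alpha'(|W|)$. Conditioning on $\mathcal X$ and then using convexity, we get

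$$
L(\mathcal B)-L(\mathcal B^*)\ge2\,\mathbb E\big[h_\alpha'(|W|)(|W|-3m)\big]\ge2\,\mathbb Eh_\alpha(W)-2\,\mathbb Eh_\alpha(3m). \tag{3.1}
$$

*The noise term.* Since $(|\epsilon|-\alpha)_+\le\alpha^{1-k}|\epsilon|^k$, we have $\mathbb Em^2\le b_0^2$. Jensen's inequality for $h_\alpha(\sqrt{\cdot})$ and (2.3) give

$$
4\,\mathbb Eh_\alpha(3m)\le h_\alpha(12b_0)\le h_a(b).
$$

If $\gamma=1$, the last step is an equality because $12b_0\le a$. Otherwise it follows from $h_\alpha(z)=K^2h_a(z/K)\le h_a(Kz)$.

*The design term.* Let $\tau=(\mathbb EW^2)^{1/2}\ge\delta(\mathcal B)$. The variable $W$ is sub-Gaussian with parameter $K\tau^2$. Applying $z^4\le10\cosh z$ to $z=2W/(\sqrt K\tau)$ gives $\mathbb EW^4\le8K^2\tau^4$. Also $h_\alpha(z)\ge z^2/2-z^4/(32\alpha^2)$, because $|z|-\alpha\le z^2/(4\alpha)$. With $\eta=\min\{1,a/\tau\}$, it follows from (2.3) that

$$
4\,\mathbb Eh_\alpha(W)\ge\frac4\eta\,\mathbb Eh_\alpha(\eta W)\ge\eta\tau^2\Big(2-\frac{\eta^2\tau^2}{a^2}\Big)\ge\tau\min\{\tau,a\}\ge h_a(\delta(\mathcal B)).
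$$

Substituting both estimates into (3.1) proves the lemma. ∎

The sample enters only through the next lemma, which is a standard consequence of two facts. Let $\zeta_i$ be independent uniform signs, independent of the data, and let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing.

- *Symmetrization* [15, Lemma 2.3.1]. For i.i.d. $Z_i$ and a class of integrable functions $f$,
$$\mathbb E\Phi\Big(\sup_f\Big|\sum_i\{f(Z_i)-\mathbb Ef(Z_i)\}\Big|\Big)\le\mathbb E\Phi\Big(2\sup_f\Big|\sum_i\zeta_if(Z_i)\Big|\Big).$$
- *Contraction* [9, Theorem 4.12]. For bounded $S\subset\mathbb R^N$ and $\alpha$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
$$\mathbb E\Phi\Big(\sup_{t\in S}\Big|\sum_i\zeta_i\varphi_i(t_i)\Big|\Big)\le\mathbb E\Phi\Big(2\alpha\sup_{t\in S}\Big|\sum_i\zeta_it_i\Big|\Big).$$

**Lemma 3.5.** *Assume Condition 3.3 and $\lambda\ge48M\alpha\kappa_0\sqrt{D/N}$. For a fixed tensor $\mathcal A$ and a fixed $\rho>0$, with probability at least $1-e^{-2D}$,*

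$$
Z:=\sup_{\|\Delta\|_*\le\rho}\big|(H-L)(\mathcal A+\Delta)-(H-L)(\mathcal A)\big|\le\frac{\lambda\rho}2.
$$

*Proof.* Let $\mathcal G=N^{-1}\sum_i\zeta_i\mathcal X_i$. The unit sphere of $\mathbb R^n$ has a $1/4$-net with at most $9^n$ points [16, Corollary 4.2.13]. Moving the two leading singular vectors of $G_{(j)}$ to such nets shows that $\|G_{(j)}\|\le2\max u^TG_{(j)}v$, where the maximum is over at most $9^D$ fixed pairs of unit vectors. Thus, for $\|\Delta\|_*\le\rho$,

$$
|\langle\mathcal G,\Delta\rangle|\le\|G_{(j)}\|\,\|\Delta_{(j)}\|_*\le2M\rho\max u^TG_{(j)}v.
$$

Each $u^TG_{(j)}v$ is sub-Gaussian with parameter $\kappa_0^2/N$. Symmetrize, and then apply contraction, conditionally on the data, to $\varphi_i(z)=h_\alpha(\xi_i-z)-h_\alpha(\xi_i)$ with $\xi_i=y_i-\langle\mathcal A,\mathcal X_i\rangle$. For $t>0$ this gives

$$
\mathbb E\exp\Big(\frac{tZ}{8M\alpha\rho}\Big)\le\mathbb E\exp\big(t\max u^TG_{(j)}v\big)\le9^D\exp\Big(\frac{t^2\kappa_0^2}{2N}\Big).
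$$

Markov's inequality with $t=3\sqrt{ND}/\kappa_0$ yields $Pr(Z>\lambda\rho/2)\le9^De^{-9D/2}\le e^{-2D}$. ∎

We can now prove the main result. The setting of [17] is $\mathcal A=\mathcal B_\alpha^*$, and $\mathcal A=\mathcal B^*$ is also allowed.

**Theorem 3.6.** *Assume Conditions 3.1–3.3. Let $\mathcal A$ be a fixed tensor with $L(\mathcal A)\le L(\mathcal B^*)$ and $\|\mathcal A\|_*\le R_1$, and let $s$ be as in (2.1). Let $\lambda\ge48M\alpha\kappa_0\sqrt{D/N}$. Set $\chi=0$ if $32\lambda s\le a\sqrt{\kappa_l}$, and $\chi=1$ otherwise. Then, with probability at least $1-e^{-2D}$,*

$$
\|\hat{\mathcal B}-\mathcal B^*\|_F\le384\gamma\sqrt{\frac{M_k}{\kappa_l}}\,\alpha^{1-k}+1024\Big(4\chi R_1\frac{\lambda^2}{a^2}+\lambda\Big)\frac s{\kappa_l}. \tag{3.2}
$$

*In particular, take $\lambda=C'\alpha\kappa_0\sqrt{D/N}$ with $C'=48M$, and put $C_1=384\gamma$, $C_3=1024$ and $\kappa_1=\kappa_l$. Then, with the same probability:*

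*(i) if $N\ge1024\,C'^2K^3s^2D$, then (1.1) holds, even with $C_2=0$;*

*(ii) for every $N$, (1.1) holds with $D$ in place of $\log(\sum_dI_d)$, $C_2=4096$ and $\kappa_2=(C'K\kappa_0)^2$.*

*Proof.* Define the deterministic quantities

$$
\nu=\frac{32\lambda s}{\sqrt{\kappa_l}},\qquad w=b+\nu+\frac{4\chi\lambda R_1}a,\qquad\rho=\frac{2h_a(w)}\lambda.
$$

Lemma 3.4 gives $\delta(\mathcal A)\le b$. If $w=0$, then $\epsilon=0$ and $\mathcal B^*=\mathcal A=0$, so $\hat{\mathcal B}=0$. Assume therefore that $w>0$, and work on the event of Lemma 3.5.

Let $\mathcal B=\mathcal A+\Delta$ be the point of the segment $[\mathcal A,\hat{\mathcal B}]$ farthest from $\mathcal A$ subject to $\|\Delta\|_*\le\rho$, and write $\delta=\delta(\mathcal B)$. By convexity of the objective, $H(\mathcal B)-H(\mathcal A)\le\lambda(\|\mathcal A\|_*-\|\mathcal B\|_*)$. Combining this with Lemmas 3.4 and 3.5 and with $L(\mathcal A)\le L(\mathcal B^*)$, we obtain

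$$
h_a(\delta)+2\lambda\|\Delta\|_*\le h_a(b)+\lambda\rho+T,\qquad T:=2\lambda\big(\|\mathcal A\|_*+\|\Delta\|_*-\|\mathcal B\|_*\big). \tag{3.3}
$$

If $\chi=0$, then $\nu\le a$. By (2.1), the triangle inequality, and (2.2) for $h_a$ with $v=\nu$,

$$
T\le4\lambda s\|\Delta\|_F\le\tfrac12\nu(\delta+b)\le\tfrac12h_a(\delta)+\tfrac12h_a(b)+h_a(w-b).
$$

If $\chi=1$, then $h_a$ has slope $a$ beyond $\nu$, so (2.1) gives $T\le4\lambda R_1\le h_a(w-b)$. In both cases, (3.3) and (2.3) imply

$$
\tfrac12h_a(\delta)+2\lambda\|\Delta\|_*\le\tfrac32h_a(w)+\lambda\rho<2\lambda\rho.
$$

Hence $\|\Delta\|_*<\rho$, which forces $\mathcal B=\hat{\mathcal B}$. The same inequality gives $h_a(\delta)<8h_a(w)\le h_a(8w)$, so

$$
\|\hat{\mathcal B}-\mathcal B^*\|_F\le32w/\sqrt{\kappa_l}.
$$

Since $\chi\le\chi\nu/a$, this proves (3.2).

Finally, $\kappa_l^{-1/2}\le\sqrt{\kappa_u}/\kappa_l$. For the stated $\lambda$ we have $\lambda^2/a^2=\kappa_2D/N$, and the condition in (i) says exactly that $\chi=0$. This gives (i) and (ii). ∎

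**Remark 3.7.** The proof only compares the objective at $\hat{\mathcal B}$ with its value at $\mathcal A$. It is therefore unchanged if $\|\mathcal B\|_*\le R_1$ is imposed as a side constraint. If the mode $j$ is chosen from the data, as in [17], a union bound over the $M$ modes applies.

**Remark 3.8.** The RSC statement [17, Lemma 3.6] is restricted to the unit Frobenius ball, so one may read $\|\hat{\mathcal B}-\mathcal B_\alpha^*\|_F\le1$ as an implicit hypothesis of (1.1). Under that reading, (1.1) holds for every $N$ with $C_2=0$ and $\kappa_1=\kappa_l/\sqrt K$. Only the case $\chi=1$ needs checking. There,

$$
1\le32\sqrt K\lambda s/\kappa_l\quad\text{if }\alpha\ge\kappa_0,\qquad 1\le\kappa_0^k\alpha^{1-k}/\sqrt{\kappa_l}\quad\text{if }\alpha<\kappa_0,
$$

and it remains to add the bound $\|\mathcal B_\alpha^*-\mathcal B^*\|_F\le4b/\sqrt{\kappa_l}$ from Lemma 3.4.

## 4 Examples

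Each example below satisfies Conditions 3.1–3.3 and shows that one of the corrections to (1.1) is needed.

### 4.1 The Logarithm

Take $n\times n$ matrices with $n$ even and a standard Gaussian design. Let $\epsilon=0$, $\alpha=1$, $N=n^2/2$, $\|\mathcal B^*\|_F=n$ and $R_1=n^{3/2}$. Then $\mathcal B_\alpha^*=\mathcal B^*$, $\|\hat{\mathcal B}\|_*\le\|\mathcal B^*\|_*\le R_1$ and $s\le\sqrt n$. The right side of (1.1) is $O(\log n)$.

Draw $\mathcal B^*$ uniformly from the sphere of radius $n$, independently of the design. Let $P$ project onto the orthogonal complement of the span of the $\mathcal X_i$. The reflection $\mathcal B^*\mapsto\mathcal B^*-2P\mathcal B^*$ preserves the data and the uniform distribution. Since $P$ has rank $n^2/2$, the event $\|P\mathcal B^*\|_F\ge n/\sqrt2$ has probability $1/2$. On it, any estimator is at distance at least $n/\sqrt2$ from $\mathcal B^*$ or from its reflection.

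Hence, for some fixed $\mathcal B^*$, the error is at least $n/\sqrt2$ with probability at least $1/4$. So (1.1) fails, although $N/D\to\infty$. Theorem 3.6(ii) gives the correct order $n$.

### 4.2 The Constant $C_1$

Take a scalar model with $\mathcal B^*=0$, let $\zeta$ be an independent uniform sign, and fix $t\ge8$. With probability $t^{-2}$, let $(\mathcal X,\epsilon)=(\zeta t,0)$. Otherwise let $\mathcal X=8\zeta/t$, and let $\zeta\epsilon$ equal $2t$ or $-4t$ with probabilities $2/3$ and $1/3$. Then $\kappa_l=\kappa_u\in[1,2]$, and we may take $\kappa_0=t$, $k=2$ and $\sqrt{M_2}=8t^2$.

Choose $\alpha=t$. As $N\to\infty$, the right side of (1.1) is at most $9C_1t+o(1)$. On the other hand,

$$
L'(t^2/8)=1-\tfrac83(1-t^{-2})<0.
$$

Since $\lambda\to0$, the law of large numbers and convexity give $Pr(\hat{\mathcal B}>t^2/8)\to1$. Thus $C_1\ge t/72$, and no absolute constant works for all $\alpha$.

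### 4.3 The Constant $C'$

Take order-$M$ tensors of size $n\times n\times1\times\cdots\times1$ with $n=M^2$, and let $j=1$. Use a standard Gaussian design, independent uniform signs $\epsilon_i$, $\mathcal B^*=0$ and $\alpha=2$. Then $\mathcal B_\alpha^*=0$, $s=0$, and $M_k=1$ for every $k$. Letting $k\to\infty$, (1.1) asserts that $\hat{\mathcal B}=0$ with high probability.

Put $\mathcal G=-\nabla H(0)=N^{-1}\sum_i\epsilon_i\mathcal X_i$. Zero is a minimizer only if

$$
\|\mathcal G\|_F^2\le\lambda\|\mathcal G\|_*\le\lambda(1+2\sqrt n/M)\|\mathcal G\|_F=3\lambda\|\mathcal G\|_F.
$$

Here $N\|\mathcal G\|_F^2$ is chi-squared with $n^2$ degrees of freedom, and $\lambda=2C'\sqrt{2n/N}$. Therefore $C'\ge(1-o(1))M/(6\sqrt2)$ as $M\to\infty$.

## 5 Conclusions

The risk bound for the NNTH estimator follows from a global lower bound on the population risk, one application of the contraction principle, and Mirsky's inequality. The lower bound comes from a single test point in the dual formula for the Huber function. Because it holds on the whole space and is centered at the true coefficient tensor, no separate analysis of the bias or of local curvature is required.
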